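# How Believable Must the Model Be? Limits to the Rao–Blackwellization of Cross-Validation for Stable Rules

Claude

*Autonomous unpublished manuscript*

Efron (2004) showed that a covariance penalty is nearly a model average of cross-validation, which makes it less variable when the model is right. This article asks how much can be gained when the model's probabilities are right only to relative error $n^{-\alpha}$. The $n$ training cases are drawn from a population of order $n$ distinct cases with comparable probabilities, and losses are bounded. The noise in cross-validation splits into variance components of orders $1,2,\ldots$. For every rule whose losses are Lipschitz in the case counts, the minimax risk for estimating prediction error is asymptotically at least the sum of the first $k$ components whenever $\alpha<1/(2k)$. For local rules, where each prediction uses a bounded part of the population, this bound is attained, constant included, when $1/(2k+2)<\alpha<1/(2k)$. Their minimax risk is therefore a staircase leading from the model-based estimate up to cross-validation. Parallel results hold for Lipschitz rules in the Gaussian model with known variance.

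KEY WORDS: ANOVA decomposition; Covariance penalty; Degrees of freedom; Minimax risk; Parametric bootstrap; SURE.

## 1. INTRODUCTION

A statistician estimating the prediction error of a fitted rule can cross-validate, or can appeal to a model. Efron (2004) connected the two choices: averaging cross-validation over datasets generated by the model gives, very nearly, a covariance penalty. The averaging removes variance, provided that the model is believable. In the discussion, Denby, Landwehr, and Mallows (2004) asked when a model known to be wrong still beats cross-validation. The rejoinder described a trade-off between efficiency and freedom from modeling, without quantifying it. That trade-off is our subject.

Here is an example. A covariate takes $n/2$ values, the response is binary, and we predict by majority vote among the training cases having the same covariate, with ties counted as half an error. The working model gives each of the $n$ possible cases probability $1/n$. We trust each of these probabilities to within a factor $1\pm n^{-\alpha}$. Table 1 shows the smallest worst-case mean squared error that any estimator of the total prediction error can then achieve.

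*Table 1. Limiting Minimax Mean Squared Error, Divided by $n$, for the Majority Rule*

| $\alpha>\frac14$ | $\frac16<\alpha<\frac14$ | $\frac18<\alpha<\frac16$ | $\frac1{10}<\alpha<\frac18$ | Cross-validation |
|---|---|---|---|---|
| 0 | .274 | .298 | .337 | .381 |

The value of the model falls in jumps. As soon as $\alpha<1/4$, 72% of the mean squared error of cross-validation is beyond the reach of every method.

The general explanation is that removing the variance due to interactions among $k$ training cases requires a model accurate to about $n^{-1/(2k)}$. Section 2 sets up the problem. Sections 3 and 4 prove that this accuracy is necessary for every stable rule, in any dimension. Section 5 shows that it suffices for local rules, so neither the exponents nor the constants of the general bound can be improved. Section 6 treats Stein's unbiased risk estimate (SURE) and degrees of freedom in the Gaussian model.

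The closest exact results concern sums over separate cells, with no working model. Zhang (2005) proved that Robbins's unbiased estimators of such sums are efficient in nonparametric mixtures. The Good–Turing estimator, which is cross-validation for a look-up rule, was recently shown to be minimax to first order ("Minimax Missing-Mass Estimation" 2026). Nachum, Urbanke, and Weinberger (2026) gave lower bounds for cross-validation itself, and Feldman et al. (2026) exhibited rules whose error cannot be estimated consistently. The variance components of cross-validation were studied by O'Connell and Speiser (2026) and Pintelas (2027). Minimax rates over neighborhoods of a pilot model appear in Balakrishnan, Kennedy, and Wasserman (2023), and our upper bound uses a truncated expansion in the manner of Robins et al. (2008). The main new result is the lower bound, which covers every order $k$ and allows every case to affect every prediction.

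## 2. MODEL TOLERANCE AND VARIANCE COMPONENTS

There are $N$ possible cases $(x_j,y_j)$. The training cases $v_1,\ldots,v_n\in\{1,\ldots,N\}$ are drawn independently from $F$, which has probability vector $p$. Let $K^r$ be the vector of counts for the first $r$ cases, $K=K^n$, and let $e_j$ be the $j$th unit vector. The rule is defined for all count vectors, and $\ell_j(K)=Q(y_j,\widehat\mu(x_j,K))$ is its loss on case $j$.

Writing $F\ell=\sum_jp_j\ell_j$, the apparent, true, and cross-validated errors are

$$\mathrm{err}=\sum_i\ell_{v_i}(K),\qquad \mathrm{Err}=nF\ell(K),\qquad \mathrm{CV}=\sum_i\ell_{v_i}(K-e_{v_i}). \tag{2.1}$$

Err is the outsample error of Efron's Remark L. The expected optimism is a covariance penalty,

$$\Omega(F)=E_F\{\mathrm{Err}-\mathrm{err}\}=-\sum_j\mathrm{cov}_F(\ell_j(K),K_j), \tag{2.2}$$

and cross-validation estimates it by $\widetilde O=\mathrm{CV}-\mathrm{err}$.

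We are given a working model $F^0$, indicated by a subscript or superscript 0. Everything may change with $n$, except for a constant $L$ such that

$$1/L\le np_j^0\le L\qquad\text{and}\qquad|\ell_j(K)|\le L. \tag{2.3}$$

Thus $N$ is of order $n$. With $|\cdot|$ the Euclidean norm of a vector or array, call the rule *stable* if

$$|\ell(K)-\ell(K')|\le L|K-K'|\quad\text{for all count vectors }K,K'. \tag{2.4}$$

Call it *local* if there is a graph on $\{1,\ldots,N\}$, with degrees at most $L$, such that $\ell_j$ depends only on the counts in $B_j$, the set consisting of $j$ and its neighbors. Local rules may be discontinuous. They are nevertheless stable, with a larger $L$, because counts are integers and losses are bounded.

For fixed $\alpha>0$, let

$$\epsilon=n^{-\alpha},\qquad \mathcal F=\{F:\ |p_j/p_j^0-1|\le\epsilon\text{ for all }j\}.$$

The minimax risk for a target $\Theta$, either Err or $\Omega$, is

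$$R(\Theta)=\inf_{\widehat\Theta}\ \sup_{F\in\mathcal F}\ E_F(\widehat\Theta-\Theta)^2/n. \tag{2.5}$$

The estimator may use the rule, $F^0$, and $\alpha$. By Jensen's inequality we may take it to be a nonrandomized function of $K$. The letter $C$ will denote constants not depending on $n$ or $F$.

We need the ANOVA decomposition (Hoeffding 1948; Efron and Stein 1981). The *kernel* of order $m$ of a function $U(K)$ is the array

$$u_m^F(j_1,\ldots,j_m)=E_F\{U\mid v_1=j_1,\ldots,v_m=j_m\}.$$

Let $\Pi_F$ center an array under $F$ in each of its indices, and define

$$[a,c]_F=\sum_{j_1,\ldots,j_m}\Big(\prod_s np_{j_s}\Big)(\Pi_Fa)(\Pi_Fc),\qquad [a]_F^2=[a,a]_F .$$

Then $U$ is the sum of the orthogonal terms $U_0=E_FU$ and $U_m=\sum_{i_1<\cdots<i_m}(\Pi_Fu_m^F)(v_{i_1},\ldots,v_{i_m})$, with

$$\mathrm{var}_F\,U_m=\beta_m[u_m^F]_F^2,\qquad \beta_m=\binom nm n^{-m}\to\frac1{m!}. \tag{2.6}$$

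The null space of $\Pi_F$ is spanned by the arrays that are constant in at least one index, whatever $F$ may be. Write $a\equiv c$ if $a-c$ lies in this space. Because $[a]_F$ is a weighted distance to that space, for fixed $m$ and $F\in\mathcal F$ we have

$$[a]_F=(1+O(\epsilon))[a]_0\le C|a|. \tag{2.7}$$

Differentiating the product measure in directions $d^1,\ldots,d^m$, each summing to zero, gives

$$\partial_{d^1}\cdots\partial_{d^m}E_FU=m!\binom nm\langle u_m^F,\ d^1\otimes\cdots\otimes d^m\rangle. \tag{2.8}$$

These derivatives determine $u_m^F$ up to $\equiv$. Finally, let $D_jg(K)=g(K+e_j)-g(K)$, and let $D^mg$ be the array of $m$-fold differences. If $U$ is defined for all sample sizes, expanding the differences shows that

$$u_m^F\equiv E_FD^mU(K^{n-m}). \tag{2.9}$$

The noise in cross-validation is its deviation from the average true error of the $n$ deleted fits,

$$Z_F=\sum_i\{\ell_{v_i}(K-e_{v_i})-F\ell(K-e_{v_i})\}. \tag{2.10}$$

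It has mean zero under $F$. We define $V_m$ to be the $m$th variance component (2.6) of $Z_0/\sqrt n$ under $F^0$.

*Remark A.* Stability does not require low dimension. Suppose that $\widehat\gamma(K)$ minimizes $\sum_jK_jf_j(x_j'\gamma)+J(\gamma)$, where each $f_j$ is convex and 1-Lipschitz and $J$ is $\lambda$-strongly convex. Let $s$ be the operator norm of the matrix with rows $x_1',\ldots,x_N'$. The objectives for $K$ and $K'$ differ by a function with Lipschitz constant $s|K-K'|$. As in Bousquet and Elisseeff (2002), strong convexity then gives $|\widehat\gamma(K)-\widehat\gamma(K')|\le s|K-K'|/\lambda$. So (2.4) holds when $s^2/\lambda$ is bounded and the $\ell_j$ are uniformly bounded and Lipschitz in $x_j'\widehat\gamma$. This covers logistic regression and support vector machines with ridge or elastic net penalties of that size, with any number of covariates.

## 3. A MAXIMUM PRINCIPLE

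An estimator can shed the $k$th variance component only if the $k$th derivative of its bias points against the corresponding kernel. This section shows that a bounded bias cannot do so throughout $\mathcal F$. For $k=1$ the reason is that a bounded function cannot decrease steadily along a long line. For larger $k$ we replace motion along a line by a change in the cumulants of a random point.

An array of order at least two can be read as a matrix by dividing its indices into two nonempty groups. Let $\|a\|$ be the largest operator norm among these matrices. For a vector put $\|a\|=\max_j|a_j|$. Symmetrizing does not increase $\|a\|$, and taking a single row index shows that

$$|a|\le\sqrt N\,\|a\|. \tag{3.1}$$

*Lemma 1.* If $w$ is obtained by contracting arrays $y$ and $z$ along one or more pairs of indices, each array keeping at least one free index, then $\|w\|\le\|y\|\,\|z\|$.

*Proof.* Divide the free indices into nonempty row and column groups, with parts $R_y,R_z$ and $C_y,C_z$. Interchanging $y$ and $z$ if necessary, we may assume that $R_y$ and $C_z$ are nonempty. Let $S$ denote the contracted indices. Read $y$ as a matrix with rows $R_y$ and columns $(C_y,S)$, and $z$ as a matrix with rows $(S,R_z)$ and columns $C_z$. The matrix of $w$ is then $(y\otimes I)(I\otimes z)$. ∎

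*Lemma 2.* Fix $k\ge1$, $0<\alpha<1/(2k)$, and $A<\infty$, and let $N\le Ln$. Suppose that $b$ is smooth on the cube $[-\epsilon/2,\epsilon/2]^N$, with $|\nabla^mb|\le A$ for $m=0,\ldots,k+1$. Let $c_1,\ldots,c_k$ be symmetric arrays of orders $1,\ldots,k$ with $\|c_m\|\le A/\sqrt n$. Then

$$\max_\xi\ \sum_{m=1}^k\langle c_m,\nabla^mb(\xi)\rangle\ \ge\ -o(1), \tag{3.2}$$

uniformly over all such $b$ and $c_m$.

*Proof.* We first prepare an integration by parts formula. Let $G\sim\mathrm N(0,I_N)$. For an array $y$ that is symmetric in its last $q$ indices, let $I_q(y)$ be the result of summing those indices against the Hermite (Wick) products of $q$ coordinates of $G$. The remaining indices are called outputs. We use four standard facts (Nourdin and Peccati 2012, chap. 2):

- $E|I_q(y)|^2=q!\,|y|^2$, and terms of different degrees are orthogonal.
- $\partial_iI_q(y)=qI_{q-1}(y(\cdot,i))$, and $E\{\phi\, I_q(y)\}=\sum_iE\{\partial_i\phi\ I_{q-1}(y(\cdot,i))\}$ for $q\ge1$.
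- $I_q(y)I_r(z)=\sum_s s!\binom qs\binom rsI_{q+r-2s}(y\otimes_sz)$, where $\otimes_s$ contracts $s$ pairs of Gaussian indices and symmetrizes the other Gaussian indices.
- Each moment of a polynomial in $G$ is bounded in terms of its degree and second moment, whatever $N$ may be.

For a polynomial $Y=\sum_qI_q(y^{(q)})$ with at least one output index, put $\|Y\|=\sum_q\|y^{(q)}\|$. Given an $\mathbb R^N$-valued polynomial $X$, define a polynomial with one more output index $j$ by

$$(\Gamma_XY)_j=\sum_{q\ge1}\sum_iI_{q-1}(y^{(q)}(\cdot,i))\,\partial_iX_j .$$

For smooth, compactly supported, array-valued $\phi$ and $\tau>0$, the second fact gives

$$E\langle\phi(\tau X),Y\rangle=\langle E\phi(\tau X),EY\rangle+\tau E\langle\nabla\phi(\tau X),\Gamma_XY\rangle. \tag{3.3}$$

By the third fact, each coefficient array of $\Gamma_XY$ is a linear combination of symmetrized contractions of an array of $Y$ with an array of $X$. At least the index $i$ is contracted, and both arrays keep their outputs. Lemma 1 therefore gives

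$$\|\Gamma_XY\|\le C\|X\|\,\|Y\|, \tag{3.4}$$

with $C$ depending only on the degrees. Notice that $\|G\|=1$, and that $\Gamma_G$ simply deletes the constant term and turns one Gaussian index of every other term into an output.

Next we choose the random point. Take $\alpha<\alpha'<1/(2k)$ and set

$$\tau=n^{-\alpha'},\qquad\theta=\tau^{-k}n^{-1/2}\to0 .$$

Let $\tilde b(\xi)=b(\xi)\prod_j\chi(\xi_j/\epsilon)$, where $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $[-1/4,1/4]$, and vanishes outside $[-1/3,1/3]$. Then $\tilde b$ extends by zero to $\mathbb R^N$, $|\tilde b|\le A$, and its derivatives up to order $k+1$ have norms bounded by a fixed power of $n$.

Let $\mathcal P$ be the space of polynomials $H=\sum_{m=1}^kI_{m-1}(h_m)$, with $h_m$ a symmetric array of order $m$. We identify $H$ with $(h_1,\ldots,h_k)$. Choose $H\in\mathcal P$ to minimize

$$E\,\tilde b(\tau(G+H))+\theta^{-1/2}\|H\|, \tag{3.5}$$

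and put $X=G+H$. The minimum exists because the first term is continuous and bounded. Comparison with $H=0$ gives $\|H\|\le2A\sqrt\theta$.

Each coordinate $X_j$ now has bounded degree and bounded second moment, since the length of a row of a matrix is at most the operator norm. By the fourth fact and Markov's inequality, the event

$$\mathcal G=\{\max_j|\tau X_j|<\epsilon/4\}$$

fails with probability smaller than every power of $1/n$. On $\mathcal G$, the derivatives of $\tilde b$ and $b$ at $\tau X$ agree.

For any $Y\in\mathcal P$, minimality in (3.5) gives

$$\tau E\langle\nabla\tilde b(\tau X),Y\rangle\ge-\theta^{-1/2}\|Y\|. \tag{3.6}$$

After $k$ applications of (3.3), the left side becomes

$$\sum_{m=1}^k\tau^m\big\langle E\nabla^m\tilde b(\tau X),\,E\Gamma_X^{m-1}Y\big\rangle+\tau^{k+1}E\big\langle\nabla^{k+1}\tilde b(\tau X),\,\Gamma_X^kY\big\rangle. \tag{3.7}$$

Consider the linear map of $\mathcal P$ into itself that sends $Y$ to the symmetrizations of $E\Gamma_X^{m-1}Y$, $m=1,\ldots,k$. It is the identity when $H=0$. Since $\Gamma_X=\Gamma_G+\Gamma_H$, (3.4) shows that it differs from the identity by at most $C\|H\|=o(1)$ in norm. For large $n$ we can therefore choose $Y$ so that these symmetrizations equal $\tau^{-m}c_m$ exactly, with $\|Y\|\le C\theta$.

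For this $Y$, (3.1) and (3.4) give $E|\Gamma_X^kY|^2\le Cn\theta^2$. Also $E|\nabla^{k+1}\tilde b(\tau X)|^2\le A^2+o(1)$. The last term of (3.7) is thus at most $C\tau^{k+1}\sqrt n\,\theta=C\tau$ in absolute value. Because derivative arrays are symmetric, (3.6) now reads

$$E\sum_{m=1}^k\langle c_m,\nabla^m\tilde b(\tau X)\rangle\ge-C(\sqrt\theta+\tau).$$

The contribution from outside $\mathcal G$ is $o(1)$, which proves (3.2). ∎

*Remark B.* The operators $\Gamma_X$ are those used by Nourdin and Peccati (2010) to compute cumulants, and the penalty in (3.5) is the device of Ekeland (1974). What makes them effective here is (3.4), which allows the first $k$ cumulants to be steered separately with no dependence on $N$.

## 4. THE LOWER BOUND

The next lemma turns (3.2) into a risk bound. It follows the information-inequality method of Hodges and Lehmann (1951), using the higher-order bounds of Bhattacharyya (1946).

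*Lemma 3.* Let $\alpha<1/(2k)$ and let $S$ be a statistic. Put $W_F=(S-\Theta)/\sqrt n$, with kernels $w_m^F$ under $F$. Assume that

(i) $E_FW_F^2\le C$ on $\mathcal F$;

(ii) for each $\eta>0$ there are a constant $A_\eta$ and symmetric arrays $c_1,\ldots,c_k$ with $\|c_m\|\le A_\eta/\sqrt n$ and $\sup_{\mathcal F}[w_m^F-c_m]_0\le\eta+o(1)$.

Then $R(\Theta)\ge\sum_{m=1}^k\beta_m[w_m^0]_0^2-o(1)$.

*Proof.* By (i) we need only consider estimators whose maximum risk is at most $C$. For these, $U=(\widehat\Theta-S)/\sqrt n$ is bounded in mean square on $\mathcal F$. Associate with each $\xi$ in the cube of Lemma 2 the distribution $F\in\mathcal F$ having

$$p_j=p_j^0\Big(1+\xi_j-\sum_ip_i^0\xi_i\Big),$$

and let $b(\xi)=E_FU$. Since $\partial p/\partial\xi_j=p_j^0(e_j-p^0)$, (2.8) gives

$$\nabla^mb(\xi)=m!\,\beta_m\Big(\prod_snp^0_{j_s}\Big)\Pi_0u_m^F,\qquad\text{so}\qquad\langle c,\nabla^mb(\xi)\rangle=m!\,\beta_m[c,u_m^F]_0. \tag{4.1}$$

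By (2.3), (2.6), and (2.7), $|\nabla^mb|\le C$ for $m\le k+1$. Fix $\eta\le1$. Lemma 2, applied to the arrays $c_m/m!$, supplies an $F\in\mathcal F$ at which $\sum_{m\le k}\beta_m[c_m,u_m^F]_0\ge-o(1)$. The risk there is

$$\begin{aligned}E_F(U+W_F)^2&\ge\sum_{m=1}^k\beta_m[u_m^F+w_m^F]_F^2\ \ge\ \sum_{m=1}^k\beta_m[u_m^F+c_m]_0^2-C\eta-o(1)\\&\ge\sum_{m=1}^k\beta_m[c_m]_0^2-C\eta-o(1)\ \ge\ \sum_{m=1}^k\beta_m[w_m^0]_0^2-C\eta-o(1).\end{aligned}$$

The constants $C$ do not depend on $\eta$, because all the seminorms are bounded independently of it. Let $\eta\to0$. ∎

Condition (ii) will be verified by smoothing the rule.

*Lemma 4.* (a) Let $f:\mathbb R^N\to\mathbb R^N$ be $L$-Lipschitz and put $f_s(w)=Ef(w+sG)$. Counting the output as an index,

$$\|\nabla^rf_{s\sqrt2}(w)\|\le Ls^{1-r}\sqrt{r!}\qquad\text{for all }w\text{ and }r\ge1. \tag{4.2}$$

(b) For a stable rule and $\eta>0$ there is a function $\ell'$ such that, for all $K$ and $m\ge1$,

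$$|\ell'_j(K)|\le L,\qquad|\ell(K)-\ell'(K)|\le\eta\sqrt N,\qquad\|D^m\ell'(K)\|\le C(m,\eta,L).$$

*Proof.* (a) Bessel's inequality for Hermite polynomials says that

$$|\nabla^ag_s(w)|^2\le a!\,s^{-2a}E|g(w+sG)|^2, \tag{4.3}$$

and $g$ may be centered when $a\ge1$. In any matrix reading of $\nabla^rf_{s\sqrt2}$ we may suppose that the rows carry the output index and $a<r$ derivative indices. For a unit array $u$ indexed by the rows, put $g=\langle u,\nabla^af_s\rangle$. Applying (4.3) to differences of translates of $f$ shows that $g$ is Lipschitz with constant $L'=Ls^{-a}\sqrt{a!}$.

The product of $u$ with our matrix is $\nabla^{r-a}g_s(w)$. The Gaussian Poincaré inequality gives $\mathrm{var}\,g(w+sG)\le s^2L'^2$. By (4.3) the product has length at most $Ls^{1-r}\sqrt{a!\,(r-a)!}$, which proves (4.2).

(b) Kirszbraun's theorem extends a Lipschitz map between Euclidean spaces from any subset to the whole space, with the same constant. Extend $\ell$ in this way, truncate its coordinates to $[-L,L]$, and call the result $f$. Take $\ell'=f_{s\sqrt2}$ with $Ls\sqrt2=\eta$. The first two bounds are immediate.

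By (4.2), $\ell'$ equals its Taylor series, so

$$D_{j_1}\cdots D_{j_m}\ell'=\sum_{a_1,\ldots,a_m\ge1}\frac{\partial_{j_1}^{a_1}\cdots\partial_{j_m}^{a_m}\ell'}{a_1!\cdots a_m!}.$$

Each matrix reading of a numerator is a submatrix of a matrix reading of $\nabla^r\ell'$, where $r=a_1+\cdots+a_m$. Hence $\|D^m\ell'\|\le\sum_{r\ge1}Ls^{1-r}m^r/\sqrt{r!}<\infty$. ∎

*Theorem 1.* Assume (2.3). For every stable rule and every fixed $k\ge1$, if $\alpha<1/(2k)$ then

$$R(\mathrm{Err})\ge V_1+\cdots+V_k-o(1). \tag{4.4}$$

*Proof.* Let $\mathrm{Err}_0=nF^0\ell(K)$. We apply Lemma 3 to the statistic $S=\mathrm{Err}_0+Z_0$, for which

$$S-\mathrm{Err}=Z_F+\sum_i(F-F^0)\{\ell(K-e_{v_i})-\ell(K)\}.$$

Since $n|p-p^0|\le C\epsilon\sqrt n$, stability bounds the last sum by $C\epsilon\sqrt n$. Thus $W_F=Z_F/\sqrt n+O(\epsilon)$, and $W_0=Z_0/\sqrt n$ exactly. The conclusion of Lemma 3 is then (4.4).

To check (i), let $g_i$ be the $i$th summand of (2.10). Let $g_1'$ and $g_2'$ be the versions of $g_1$ and $g_2$ with both $v_1$ and $v_2$ deleted from training. Both $g_i$ and $g_i'$ average to zero over $v_i$. As in Kumar et al. (2013), it follows that

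$$E_Fg_1g_2=E_F(g_1-g_1')(g_2-g_2')\le E_F(g_1-g_1')^2\le L^2\max_jp_j .$$

Hence $E_FZ_F^2\le Cn$.

To check (ii), condition on $v_1,\ldots,v_m$. The summands with $i>m$ average to zero. In summand $s\le m$ the centering term does not involve $v_s$. By (2.9), the kernel of $Z_F$ is therefore equivalent to the symmetric array

$$z_m^F[\ell](j_1,\ldots,j_m)=\sum_{s=1}^mE_F\Big(\prod_{r\ne s}D_{j_r}\Big)\ell_{j_s}(K^{n-m}).$$

Take $c_m=z_m^0[\ell']/\sqrt n$, with $\ell'$ from Lemma 4(b). That lemma gives $\|c_m\|\le A_\eta/\sqrt n$.

For fixed $j_s=j$, summand $s$ of $z_m^F[\ell-\ell']$ is equivalent to the kernel of order $m-1$ of $(\ell_j-\ell_j')(K^{n-1})$, or is its mean if $m=1$. Applying (2.6) at sample size $n-1$ and summing over $j$,

$$\big[z_m^F[\ell-\ell']\big]_F^2\le C\,E_F|(\ell-\ell')(K^{n-1})|^2\le C\eta^2n. \tag{4.5}$$

Finally, for any array-valued $g$ and $r\le n$, the derivative of $E\,g(K^r)$ along the segment from $F^0$ to $F$ is $r\sum_j(p_j-p_j^0)\,E\,D_jg(K^{r-1})$. Therefore

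$$|E_Fg(K^r)-E_0g(K^r)|\le C\epsilon\sqrt n\ \max_{F'\in\mathcal F}\|E_{F'}Dg(K^{r-1})\|. \tag{4.6}$$

Taking $g=D^{m-1}\ell'$ gives $|z_m^F[\ell']-z_m^0[\ell']|=o(\sqrt n)$ for fixed $\eta$. By (2.6), the $O(\epsilon)$ term in $W_F$ has kernels of seminorm $O(\epsilon)$. Together with (4.5) and (2.7), this shows that $[w_m^F-c_m]_0\le C\eta+o(1)$, which is (ii) after rescaling $\eta$. ∎

*Remark C.* The bound applies to all estimators, including those that fit a model to the data before averaging. It also holds over every class of distributions containing $\mathcal F$, such as a neighborhood of a parametric family that includes $F^0$.

## 5. PARTIAL RAO–BLACKWELLIZATION

For a statistic $T$, let $T_{\le k}=T_0+\cdots+T_k$ be its ANOVA decomposition under $F^0$, stopped at order $k$. This is a linear combination of averages of $T$ in which at most $k$ training cases are held fixed and the rest are drawn from the model. Define

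$$\widehat\Omega_k=\widetilde O_{\le k},\qquad\widehat{\mathrm{Err}}_k=\mathrm{Err}_0+(\mathrm{CV}-\mathrm{Err}_0)_{\le k}. \tag{5.1}$$

At one extreme, $\widehat\Omega_0=E_0\widetilde O$ is the fully averaged estimate, the random-covariate counterpart of the average in Efron's figure 6. At the other extreme, $k=n$ returns ordinary cross-validation. Let $V_m'$ be the variance components of $\widetilde O/\sqrt n$ under $F^0$.

*Theorem 2.* Assume (2.3), let the rule be local, and fix $k\ge0$. If $1/(2k+2)<\alpha<1/(2k)$, with no upper restriction when $k=0$, then

$$R(\mathrm{Err})=V_1+\cdots+V_k+o(1),\qquad R(\Omega)=V_1'+\cdots+V_k'+o(1), \tag{5.2}$$

and the estimators (5.1) attain these values. Uniformly on $\mathcal F$, the risks of CV and $\widetilde O$ are $\sum_{m\ge1}V_m+o(1)$ and $\sum_{m\ge1}V_m'+o(1)$, respectively.

*Proof.* Deleting a case changes a bounded number of the $\ell_j$, so

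$$|\mathrm{CV}-\mathrm{Err}-Z_F|\le C. \tag{5.3}$$

Let $T$ be either $\widetilde O$ or $\mathrm{CV}-\mathrm{Err}_0$. In the first case the target is $\Omega=E_FT+O(1)$, by (5.3).

In the second case, estimating Err is the same as estimating $\Delta=\mathrm{Err}-\mathrm{Err}_0$, and $E_F\Delta=E_FT+O(1)$. Replacing one case changes $\Delta$ by $O(\epsilon)$, so the Efron–Stein inequality gives $\mathrm{var}_F\Delta=O(n\epsilon^2)$. Also, by (5.3), any sum of variance components of $T/\sqrt n$ under $F^0$ is within $o(1)$ of the corresponding sum of the $V_m$. In both cases, then, it suffices to prove the assertions for the target $E_FT$ and the components of $T$.

We can write $T=\sum_j\psi_j(K)$, where

$$\psi_j=K_j\ell_j(K-e_j)-K_j\ell_j(K)\qquad\text{or}\qquad\psi_j=K_j\ell_j(K-e_j)-np_j^0\ell_j(K).$$

Each $\psi_j$ depends only on the counts in $B_j$, and $|\psi_j|\le C(1+K_j)$. Use the kernels $t_m^F=E_FD^mT(K^{n-m})$ of (2.9). Their entries are bounded, and vanish unless all the indices lie in a common $B_j$. Fixing any one index therefore leaves a bounded number of nonzero entries. For fixed $m\ge1$ it follows that

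$$\|t_m^F\|\le C,\qquad\sum|t_m^F(j_1,\ldots,j_m)|\le Cn,\qquad|t_m^F-t_m^0|\le C\epsilon\sqrt n, \tag{5.4}$$

the last by (4.6). The Efron–Stein identity gives

$$\sum_{m\ge1}m\,\beta_m[t_m^F]_F^2=nE_F\,\mathrm{var}(T\mid v_1,\ldots,v_{n-1})\le nE_F\{D_{v_n}T(K^{n-1})\}^2\le Cn. \tag{5.5}$$

Lemma 3 now applies with $S=T$ and $c_m=t_m^0/\sqrt n$, giving the lower bounds in (5.2). For the risk of $T$ itself, (5.4) and (2.7) compare any fixed number of components under $F$ and $F^0$, and (5.5) controls the remainder uniformly. This proves the last assertion of the theorem.

For the upper bounds put $d=p-p^0$, so that $|nd_j|\le L\epsilon$. Then

$$E_FT_{\le k}=\sum_{m=0}^k\binom nm\langle t_m^0,d^{\otimes m}\rangle. \tag{5.6}$$

By (2.8), this is the Taylor polynomial of $E_FT$ about $F^0$. The remainder is $\binom n{k+1}\langle t_{k+1}^{F'},d^{\otimes(k+1)}\rangle$ for some $F'\in\mathcal F$, which is $O(n\epsilon^{k+1})$ by (5.4).

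Differentiating (5.6) identifies the kernels of $T_{\le k}$ under $F$. Those of order above $k$ are equivalent to zero. For $1\le r\le k$, the kernel of order $r$ is equivalent to

$$t_r^0+\sum_{m=r+1}^k\binom{n-r}{m-r}\,t_m^0\big(d^{\otimes(m-r)},\,\cdot\,\big).$$

The sum over $m$ has $O(n)$ nonzero entries, each $O(\epsilon)$. By (2.6) and (2.7),

$$E_F(T_{\le k}-E_FT)^2/n=\sum_{m=1}^k\beta_m[t_m^0]_0^2/n+O(\epsilon)+O(n\epsilon^{2k+2})$$

uniformly on $\mathcal F$. Both error terms tend to zero when $\alpha>1/(2k+2)$. ∎

*Remark D.* Too much averaging is costly. For a local rule, suppose that $V_{k+1}'$ stays away from zero and $\alpha<1/(2k+2)$. Then the maximum risk of $\widehat\Omega_k$ tends to infinity. Otherwise $U=(\widehat\Omega_k-\widetilde O)/\sqrt n$ would be bounded in mean square on $\mathcal F$ along a subsequence. Its kernel of order $k+1$ is equivalent to $-t_{k+1}^F/\sqrt n$. With $c_{k+1}=t_{k+1}^0/\sqrt n$, (4.1) and (5.4) would give

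$$\langle c_{k+1},\nabla^{k+1}b\rangle=-(k+1)!\,V_{k+1}'+o(1)$$

throughout the cube, contradicting Lemma 2 with the lower-order $c_m$ equal to zero.

This answers the question of Denby et al. in the present setting. When $V_1'$ stays away from zero, the maximum risk of the fully averaged penalty, relative to that of cross-validation, tends to 0 if $\alpha>1/2$ and to infinity if $\alpha<1/2$.

*Remark E.* Here is the calculation behind Table 1. The difference $\mathrm{CV}-\mathrm{Err}_0$ is a sum over the $n/2$ covariate values of

$$\psi(A,B)=\tfrac12\{B\,\mathrm{sgn}(A-B+1)-A\,\mathrm{sgn}(A-B-1)\},$$

where $A$ and $B$ count the ones and zeros at that value. In the limit these are independent Poisson(1) variables. Symmetry gives $V_1=0$. For $m\ge2$, centering changes the kernel by only $O(1)$ in Euclidean norm, so

$$V_m\to\frac12\sum_{a+b=m}\frac{(E\,D_A^aD_B^b\psi)^2}{a!\,b!}.$$

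Let $q_r=\Pr\{A-B=r\}$, so that $(q_0,q_1,q_2,q_3)=(.3085,.2153,.0932,.0288)$. The limits are

$$V_2=(q_0+q_1)^2=.2743,\quad V_3=\frac{q_1^2}2=.0232,\quad V_4=\frac{q_3^2}6+\frac{(3q_1-q_3)^2}{24}+\frac{q_1^2}2=.0392.$$

The total is $\frac12\mathrm{var}\,\psi=(1+2q_0-q_2)/4=.3809$.

## 6. THE GAUSSIAN CASE

The staircase also occurs with fixed covariates and continuous responses. Let $\mathbf y\sim\mathrm N(\mu,I_n)$ and $\mathrm{Err}=|\widehat\mu-\mu|^2+n$, and define $R$ as in (2.5) over the set $\max_j|\mu_j-\mu_j^0|\le\epsilon$.

Assume that $\widehat\mu(\mathbf y)$ is $L$-Lipschitz, as every least squares fit with a convex penalty is, and that $|E_0\widehat\mu_j-\mu_j^0|\le L$ for all $j$. Call the rule local if $\widehat\mu_j$ depends only on the $y_i$ with $i\in B_j$. The estimates that make no use of $\mu^0$ are now

$$\widehat{\mathrm{df}}=\sum_j\partial\widehat\mu_j/\partial y_j,\qquad\mathrm{SURE}=|\mathbf y-\widehat\mu|^2+2\,\widehat{\mathrm{df}},$$

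the first being unbiased for $\mathrm{df}=\sum_j\mathrm{cov}(\widehat\mu_j,y_j)$. Replace the ANOVA decomposition by the Hermite expansion about $\mu^0$. Let $V_m$ and $V_m'$ be the variance components of $(\mathrm{SURE}-\mathrm{Err}_0)/\sqrt n$ and $\widehat{\mathrm{df}}/\sqrt n$.

*Theorem 3.* Under these assumptions, (4.4) holds for $\alpha<1/(2k)$. If the rule is also local and $1/(2k+2)<\alpha<1/(2k)$, then (5.2) holds with df in place of $\Omega$. The minimax risks are attained by $\mathrm{Err}_0+(\mathrm{SURE}-\mathrm{Err}_0)_{\le k}$ and $\widehat{\mathrm{df}}_{\le k}$.

*Proof.* The kernels of a fixed function $U$ are now $u_m^\mu=\nabla_\mu^mE_\mu U$, and $\mathrm{var}_\mu U=\sum_{m\ge1}|u_m^\mu|^2/m!$. Thus (2.6) and the second identity in (4.1) hold with $\xi=\mu-\mu^0$, $\beta_m=1/m!$, and the Euclidean inner product. The proof of Lemma 3 applies unchanged.

Take $S=\mathrm{SURE}$. With $f(\mathbf y)=2(\mathbf y-\widehat\mu)-(\mathbf y-\mu)$,

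$$\mathrm{SURE}-\mathrm{Err}=\langle f,\mathbf y-\mu\rangle-\operatorname{div}f .$$

Integration by parts bounds the second moment of this expression by $E|f|^2+E|\nabla f|^2\le Cn$, which is (i). It also identifies the kernel of order $m$ as $m$ times the symmetrization of $\nabla^{m-1}f_1(\mu)$, in the notation of Lemma 4(a).

At $\mu^0$ these arrays are bounded in $\|\cdot\|$, by assumption for $m=1$ and by (4.2) for $m\ge2$. Applying (4.2) to $\widehat\mu$ at the next order shows that they move by at most $C|\xi|\le C\epsilon\sqrt n$ as $\mu$ varies. This verifies (ii) and proves (4.4).

For a local rule, let $T$ be $\widehat{\mathrm{df}}$ or $\mathrm{SURE}-\mathrm{Err}_0$. Either is a sum of terms $\psi_j$ that depend only on the coordinates in $B_j$ and have bounded second moments. So $\mathrm{var}_\mu T\le Cn$, and the kernels satisfy (5.4). The target df equals $E_\mu T$. The target

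$$\mathrm{Err}-\mathrm{Err}_0=|\xi|^2-2\langle\xi,\widehat\mu-\mu^0\rangle$$

has mean $E_\mu T$ and variance at most $4L^2|\xi|^2=o(n)$.

Lemma 3 with $S=T$ gives the lower bound for df. For the upper bounds, $E_\mu T_{\le k}=\sum_{m\le k}\langle t_m^0,\xi^{\otimes m}\rangle/m!$ replaces (5.6). As before, the bias is $O(n\epsilon^{k+1})$, the kernels of orders $1,\ldots,k$ are within $O(\epsilon\sqrt n)$ of $t_m^0$, and the higher kernels vanish. ∎

For $k=0$, the estimate $\widehat{\mathrm{df}}_{\le0}=\sum_j\mathrm{cov}_0(\widehat\mu_j,y_j)$ is exactly the parametric bootstrap estimate computed from the working model with infinitely many replications.

## 7. SUMMARY

The gain from averaging over a model is limited, order by order, by the accuracy of that model.

- For stable rules under (2.3), a model with relative error $n^{-\alpha}$ cannot remove any variance component of order less than $1/(2\alpha)$ from the minimax risk for Err.
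- For local rules, away from the boundary values of $\alpha$, all the remaining components can be removed by averaging over all but a few cases at a time. This holds for both Err and $\Omega$.
- For local rules, (5.5) shows that the removable part of the risk is $O(\alpha)$ as $\alpha\to0$. A model whose error shrinks more slowly than every power of $n$ gives no first-order minimax gain.
- We have not determined the exact risk at the boundaries $\alpha=1/(2k)$ or for general nonlocal rules. The attaining estimators use a specified model and a known tolerance.

Efron recommended accepting plausible modeling assumptions in return for efficiency. For the rules considered here, the exponents $1/2,\,1/4,\,1/6,\ldots$ say how accurate those assumptions must be to earn each successive part of the return.
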